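# Approximating the Minimum Tour Cover without Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an undirected graph with nonnegative edge weights, the minimum tour cover problem asks for a lightest closed walk whose vertices form a vertex cover. Nguyen (2014) showed that it can be approximated within a factor of 3.5 by solving only a compact linear program. His proof goes through the edge cover polytope and a contraction of the graph. We obtain the same factor with a short elementary proof and no linear program. The algorithm runs the vertex cover procedure of Bar-Yehuda and Even on the edges sorted by weight, then applies the Christofides heuristic to the resulting cover.

## 1 Introduction

Consider a simple undirected graph $G=(V,E)$ with weights $c:E\to\mathbb{Q}_+$, zero being allowed. A closed walk $T$ in $G$ is a *tour cover* if every edge of $G$ has an endpoint on $T$. Its weight $c(T)$ counts each edge as many times as it is traversed. The *minimum tour cover problem* asks for a tour cover of least weight.

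The problem goes back to Arkin, Halldórsson and Hassin [1]. They showed that it is NP-hard and reached a factor of 5.5 by combining approximations for weighted vertex cover and for the traveling salesman problem.

Könemann, Konjevod, Parekh and Sinha [6] lowered the factor to 3, which is the best we know of. They round a linear program with exponentially many constraints, and their analysis relies on splitting-off and on the comparison of the Christofides heuristic with the subtour relaxation. Nguyen [7] then showed that a linear program of size $O(|E|)$ suffices for a factor of 3.5. Following an idea of Carr et al. [3], he turns its solution into a fractional edge cover of an auxiliary graph and verifies the odd-set inequalities of the edge cover polytope. He then contracts a minimum edge cover and applies the Christofides heuristic to the contracted graph.

A close relative is the *minimum tree cover problem*, where a tree replaces the closed walk. Fujito [5] gave a combinatorial 2-approximation for it. Doubling his tree yields a tour cover within a factor of 4, the best factor we know to have been obtained without solving a linear program.

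This paper gives a simpler proof of the main result of [7]: the minimum tour cover problem has a polynomial-time 3.5-approximation that needs no more than a compact linear program. We prove it for the same instances, with a different algorithm that solves no linear program at all. No polyhedral theorem, auxiliary edge cover problem or contraction is involved. Apart from shortest paths, spanning trees and Euler tours, the only tool we take for granted is the one every use of the Christofides heuristic needs: a minimum weight perfect matching can be computed in polynomial time [4].

Most ingredients are borrowed. Weighting each vertex by its lightest edge, and combining a weighted vertex cover with a salesman tour, come from [1]. The vertex cover procedure and the counting in Lemma 2 are those of Bar-Yehuda and Even [2]. Fujito [5] also uses a local-ratio vertex cover, to decide which leaves of a minimum spanning tree to remove. The last step is the heuristic of Christofides [8]. What we add is the observation that, if the edges are scanned in order of weight, the cover contains a nearest neighbor of every vertex. The Christofides heuristic can then be applied directly to the cover, and only the vertices that an optimal tour misses cost anything extra.

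We use the following notation. The set of edges at a vertex $v$ is $\delta(v)$, and the distance between $u$ and $v$ in $G$ with respect to $c$ is $d(u,v)$. For a function $f$ on vertices or edges, $f(S)$ is the sum of its values over $S$.

Section 2.1 constructs the vertex cover and Section 2.2 bounds its weight. Section 2.3 builds the tour and proves the factor 3.5.

## 2 A Combinatorial 3.5-Approximation Algorithm

We first set aside the trivial instances. Isolated vertices can be deleted, and we may suppose that some edge remains. If the remaining graph is disconnected, there is no tour cover. If it is a star, an optimal solution is its center alone, or a lightest edge traversed twice if the walk is required to contain an edge. From now on, $G$ is connected and is not a star, so every vertex cover has at least two vertices.

### 2.1 First Two Steps of the Algorithm

Give each vertex $v$ the weight
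$$w(v)=\min\{c_e : e\in\delta(v)\}.$$

**Step 1.** Set $r(v)=w(v)$ for all $v\in V$. Scan the edges in nondecreasing order of weight, breaking ties arbitrarily. When $e=uv$ is scanned, set $y_e=\min\{r(u),r(v)\}$ and subtract $y_e$ from both $r(u)$ and $r(v)$.

**Step 2.** Let $C$ be the set of vertices $v$ with $r(v)=0$.

The values $r(v)$ never increase and never become negative, and at the end $r(v)=w(v)-y(\delta(v))$. Thus $y\ge 0$ and
$$y(\delta(v))\le w(v)\ \text{ for all } v\in V,\quad\text{with equality for } v\in C. \tag{1}$$

**Lemma 1.** *The set $C$ is a vertex cover. Moreover, every vertex $v$ has a neighbor $p(v)\in C$ such that the edge $v\,p(v)$ has weight $w(v)$.*

*Proof.* Scanning an edge leaves $r=0$ at one of its endpoints, so $C$ is a vertex cover.

Let $vu$ be the first edge of $\delta(v)$ to be scanned. Since the edges are sorted, its weight is $w(v)$. Just before it is scanned, $r(v)$ still has its initial value, so
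$$r(v)=w(v)=c_{vu}\ge w(u)\ge r(u).$$
The scan therefore brings $r(u)$ to zero, and we can take $p(v)=u$. ∎

### 2.2 Analysis of the Weight of $C$

We only need to bound the part of $C$ that lies off a given tour cover.

**Lemma 2.** *If $T$ is a tour cover with vertex set $U$, then $w(C\setminus U)\le c(T)$.*

*Proof.* Every edge has at least one endpoint in $U$, and hence at most one in $C\setminus U$. By (1),
$$w(C\setminus U)=\sum_{v\in C\setminus U}y(\delta(v))\le y(E)\le\sum_{u\in U}y(\delta(u))\le w(U).$$
As $|U|\ge2$, the closed walk $T$ leaves each $u\in U$ at least once, along an edge of weight at least $w(u)$. Hence $w(U)\le c(T)$. ∎

### 2.3 Last Step

It remains to apply the Christofides heuristic to $C$.

**Step 3.** In the complete graph on $C$ with weights $d$, compute a minimum spanning tree $F$. Then compute a minimum weight perfect matching $M$ on the vertices of odd degree in $F$, whose number is even. The multigraph $F+M$ is connected and has even degrees, so it has an Euler tour. Replace each edge of this tour by a shortest path of $G$, and output the resulting closed walk $Q$.

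All three steps take polynomial time. The walk $Q$ visits every vertex of $C$, so it is a tour cover by Lemma 1. Write $\mathrm{APX}=c(Q)=d(F)+d(M)$, and let $\mathrm{OPT}$ be the minimum weight of a tour cover.

**Theorem 1.** $\mathrm{APX}\le 3.5\times\mathrm{OPT}$.

*Proof.* Let $T$ be an optimal tour cover, let $U$ be its vertex set, and put $A=C\setminus U$. For $v\in A$, the vertex $p(v)$ lies in $C$ by Lemma 1. It also lies in $U$, because $U$ covers the edge $v\,p(v)$ and $v\notin U$. So $p(v)\in C\cap U$ for all $v\in A$.

*The tree.* Join the vertices of $C\cap U$ by a path, in the order in which $T$ first visits them. This path has $d$-weight at most $\mathrm{OPT}$. Attaching each $v\in A$ to $p(v)$ extends it to a spanning tree on $C$. Therefore
$$d(F)\le \mathrm{OPT}+w(A). \tag{2}$$

*The matching.* For each $v\in A$, insert the detour $p(v),v,p(v)$ into $T$. This gives a closed walk of weight $\mathrm{OPT}+2w(A)$ that visits all of $C$. The first visits to the odd-degree vertices of $F$ cut this walk into an even number of segments. The odd-numbered segments pair up these vertices, and so do the even-numbered ones. Each of the two families thus has weight at least $d(M)$, and
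$$2\,d(M)\le \mathrm{OPT}+2w(A). \tag{3}$$

By Lemma 2, $w(A)\le\mathrm{OPT}$. With (2) and (3), this gives
$$\mathrm{APX}=d(F)+d(M)\le 1.5\times\mathrm{OPT}+2w(A)\le 3.5\times\mathrm{OPT}. \qquad ∎$$
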